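\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\newcommand{\EFo}{\mathrm{EF}1}
\newcommand{\EFoo}{\mathrm{EF}[1,1]}
\newcommand{\IEFo}{\mathrm{IEF}1}
\newcommand{\XEFo}{\mathrm{XEF}1}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}

\title{\bfseries Introspectively Envy-Free Allocation of Indivisible Items\\ under Non-Monotone Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question in discrete fair division is whether envy can be confined to a single item. For monotone valuations it can. For valuations that are neither monotone nor additive, the general guarantees in the literature use two items, one from each of the compared bundles. This work obtains one-item guarantees in that setting, with every item allocated. The fairness notion is \emph{introspective envy-freeness up to one item} ($\IEFo$), introduced by Barman and Verma for additive mixed manna: one addition to, or one removal from, an agent's own bundle ends all of her envy.

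Our main result is that $\IEFo$ allocations exist for any number $n$ of agents with arbitrary set-function valuations, provided that the items are small: each agent values every set of at most $n-2$ items below her minimax share. In particular, if all marginal values lie in $[-\alpha,\alpha]$ and all minimax shares exceed $(n-2)\alpha$, then some allocation has envy at most $\alpha$, which is optimal. The proof rests on a KKM-type theorem for fractional allocations in which only one bundle has more than one shared item.

No assumption on item sizes is needed for three agents with arbitrary valuations, for four agents whose valuations are all nonnegative or all nonpositive, or for any number of agents with one common arbitrary valuation. If the agents agree on the sign of each marginal value, we obtain $\IEFo$ allocations that are connected on a path, whenever $n$ is a prime power or the valuations are all nonnegative or all nonpositive. Finally, for every $n$ and all valuations, an epistemically $\IEFo$ allocation exists; it gives each agent her minimax share up to one item. The existence of $\IEFo$ allocations with no assumptions remains open.
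\end{abstract}

\section{Introduction}

When items are indivisible, envy cannot always be avoided, and one asks whether it can be attributed to a single item. For monotone valuations this was settled by Lipton et al.~\cite{LMMS04}, whose algorithm finds an allocation that is envy-free up to one item ($\EFo$)~\cite{Bud11}. In quantitative form, their theorem says that if no item changes the value of a bundle by more than $\alpha$, then some allocation has envy at most $\alpha$.

Much less is known when the effect of an item depends, even in sign, on the bundle to which it is added and on the agent who evaluates it. $\EFo$ allocations exist for additive mixed manna~\cite{ACIW22}, for doubly monotone valuations~\cite{BSV21}, and for two agents with arbitrary valuations~\cite{Ber24}. Their existence for general valuations is a well-known open problem. Recent work has instead made progress on $\EFoo$, which permits one removal from each of the two compared bundles. Such allocations exist when the valuations are all nonnegative or all nonpositive~\cite{BLV26}, when they are identical, and when the number of agents is a prime power~\cite{DI26,CRDS26}. These results bound envy by $2\alpha$. The second item is needed because rounding a continuous division errs in both directions: an agent's own bundle may lose value while another bundle gains value.

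Barman and Verma~\cite{BV25} introduced a different one-item notion in order to combine fairness with fractional Pareto efficiency for additive mixed manna. An allocation is \emph{introspectively envy-free up to one item} ($\IEFo$) if each agent becomes envy-free after adding one item to her own bundle or removing one from it. The \emph{extrospective} variant ($\XEFo$) makes the change in the envied bundle. Their proof finds item prices through the Knaster--Kuratowski--Mazurkiewicz (KKM) theorem, and then rounds along a forest so that all bundles lie on the same side of a price threshold.

The present work carries one-sided rounding beyond additive valuations. There are no common prices in this setting, so each rounded bundle has to lie on the correct side for all $n$ agents at once. We show that this can be arranged in a broad range of non-monotone instances. All allocations in this paper are complete.

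\subsection{Our Results}

The \emph{minimax share} of an agent is the value of her best bundle in the worst partition of the items into $n$ bundles.

\begin{itemize}
\item \textbf{Main Result.} For any $n$ and arbitrary valuations, an $\IEFo$ allocation exists if each agent values every set of at most $n-2$ items below her minimax share. The same holds if each agent strictly prefers every such set to every set of at least $\lfloor m/n\rfloor$ items, where $m$ is the number of items (Theorem~\ref{thm:main}). The first condition covers all subadditive valuations, monotone or not, for which the grand bundle has positive value and is worth more than $n(n-2)$ times any single item.

\item For few agents, the condition on item sizes can be dropped. Three agents with arbitrary valuations admit an $\IEFo$ allocation into intervals of any given path (Theorem~\ref{thm:three}). Four agents admit an $\IEFo$ allocation if their valuations are all nonnegative or all nonpositive (Theorem~\ref{thm:four}).

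\item Suppose that the agents agree on the sign of each marginal value; the sign may still depend on the bundle. Then connected $\IEFo$ allocations and connected $\XEFo$ allocations exist if $n$ is a prime power, if the valuations are identical, or if they are all nonnegative or all nonpositive (Theorem~\ref{thm:signs}). This contains the connected $\EFo$ existence theorems for goods~\cite{Iga23} and for chores~\cite{SL26}.

\item For every $n$ and all valuations, there is an allocation that is epistemically $\IEFo$ and, hence, gives each agent her minimax share up to one item (Theorem~\ref{thm:epistemic}).
\end{itemize}
Further extrospective counterparts appear in Appendix~\ref{app:xef}.

\paragraph{Significance of the one-item guarantee.}
If marginal values lie in $[-\alpha,\alpha]$, an $\IEFo$ or $\XEFo$ allocation has envy at most $\alpha$. Under the hypotheses of the first three results, the bound of Lipton et al.\ therefore survives the loss of monotonicity. The bound is optimal, as identical items of value $\alpha$ show when $n$ does not divide $m$. Since $\IEFo$ allows additions, it does not formally imply $\EFo$ or $\EFoo$, and our results do not settle the $\EFo$ problem. We also make no efficiency claim. Already for monotone submodular valuations, where $\XEFo$ is the same as $\EFo$, that notion is incompatible with Pareto efficiency~\cite{MS26}.

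\subsection{Our Techniques}

\noindent\textbf{Rounding stars.}
We call a fractional allocation a \emph{star} if at most one bundle, the hub, has more than one shared item. We extend the valuations continuously to fractional bundles so that every envy-free star can be rounded to an $\IEFo$ allocation. The owner of the hub decides which shared items she keeps, and every other bundle tolerates her decision. Virtual valuations were used for connected division in~\cite{Bil22,Iga23}, and the idea of letting the rounding of a bundle depend on its owner appears in the $\EFoo$ result of Cookson et al.~\cite{CRDS26}.

\medskip\noindent\textbf{Finding a star.}
The usual KKM argument divides a path, and then $n-2$ bundles may each have two shared items. We replace the simplex of cuts by a cube complex consisting of stars, in which $n-1$ bundles grow one item at a time at the expense of the hub. This complex is not a manifold. However, when its cubes carry weights that generalize those of the Shapley value~\cite{Sha53}, all interior facets cancel, and a degree argument applies. On the remaining boundary some bundle has at most $n-2$ items. This is the source of the hypothesis in the main result. For four agents, a second cancellation, obtained by summing over all orders of the items, avoids that hypothesis.

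\subsection{Additional Related Work}

\noindent\textbf{Non-monotone valuations.}
$\EFo$ has been studied for Boolean valuations~\cite{Ber24,SV26} and for identical valuations with three values~\cite{BKPR25}. The equitability theorem of Hosseini et al.~\cite{HHSY26} gives $\EFo$ for identical valuations that are nonnegative or nonpositive.

\medskip\noindent\textbf{Connected division.}
Dupr\'e la Tour and Igarashi~\cite{DI26} obtain $\EFoo$ allocations by rounding envy-free divisions of a cake. Theorems~\ref{thm:three} and~\ref{thm:signs} follow this plan with a one-sided rounding. For a common additive valuation with item values in $[0,1]$, a division into intervals whose values differ by at most one is the block partition theorem of B\'ar\'any and Grinberg~\cite{BG15}.

\medskip\noindent\textbf{Shares and epistemic fairness.}
Bogomolnaia and Moulin~\cite{BM23} guarantee the minimax share for divisible resources by combining an equipartition theorem with the lone-divider method~\cite{Kuh67,AS22}. Epistemic fairness is due to Aziz et al.~\cite{ABCGL18}, and Akrami and Rathi~\cite{AR25} use the lone-divider method to obtain epistemic EFX for monotone valuations. Theorem~\ref{thm:epistemic} applies the same method to our theorem for identical valuations.

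\section{Preliminaries}

\noindent\textbf{Fair Division Instance.}
An instance $\langle [n],[m],\{v_i\}_{i=1}^n\rangle$ has $n\ge2$ agents and $m\ge1$ items. Each valuation $v_i:2^{[m]}\to\R$ is an arbitrary function with $v_i(\emptyset)=0$. Its \emph{marginal values} are the numbers $v_i(S+t)-v_i(S)$ for $t\notin S$. It is \emph{nonnegative} (\emph{nonpositive}) if all of its values are, and \emph{subadditive} if $v_i(S\cup S')\le v_i(S)+v_i(S')$ for disjoint $S,S'$. Throughout, $\varepsilon$ is the smallest positive number of the form $v_i(S)-v_i(S')$, or $1$ if there is none. We write $z_+=\max\{z,0\}$.

\medskip\noindent\textbf{Allocation.}
A \emph{partition} $(B_1,\dots,B_n)$ splits $[m]$ into $n$ possibly empty bundles, whose indices we call \emph{positions}. It is an \emph{allocation} when bundle $i$ goes to agent $i$. It is \emph{connected} if each bundle is an interval of consecutive items, possibly empty.

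A \emph{fractional partition} $X=(X_1,\dots,X_n)$ consists of vectors $X_j\in[0,1]^m$ with $\sum_jX_{j,t}=1$ for every item $t$. Item $t$ is \emph{whole} in $X_j$ if $X_{j,t}=1$, and \emph{shared} in $X_j$ if $0<X_{j,t}<1$. The whole and shared items form the \emph{support} of $X_j$. A \emph{rounding} of a vector $x\in[0,1]^m$ is a subset of its support that contains all of its whole items. Let $W=\{z\in\R^n\mid\sum_jz_j=0\}$, and define the \emph{size map} $s(X)\in W$ by
\[
s_j(X)=\sum_{t\in[m]}X_{j,t}-\frac mn .
\]

\noindent\textbf{Fairness.}
\begin{definition}[\cite{BV25}]
An allocation $(A_1,\dots,A_n)$ is $\IEFo$ if for every agent $i$ there is $T\subseteq[m]$ with $|T|\le1$ and $v_i(A_i\triangle T)\ge\max_jv_i(A_j)$. It is $\XEFo$ if for all $i,j$ there is $T\subseteq[m]$ with $|T|\le1$ and $v_i(A_i)\ge v_i(A_j\triangle T)$.
\end{definition}
The \emph{minimax share} of agent $i$ is $\mu_i=\min_{(B_1,\dots,B_n)}\max_jv_i(B_j)$, where the minimum is over all partitions. If $v_i$ is subadditive, then $\mu_i\ge v_i([m])/n$.

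\medskip\noindent\textbf{Continuous Division.}
Let $\Omega=\{(x,y)\mid0\le x\le y\le m\}$ be the space of subsegments of $[0,m]$, with item $t$ occupying $[t-1,t]$. The following known results are used for Theorems~\ref{thm:three} and~\ref{thm:signs}.

\begin{theorem}\label{thm:cake}
Let $f_1,\dots,f_n:\Omega\to\R$ be continuous, with $f_i(x,x)=0$ for all $x$. There are cuts $0=x_0\le x_1\le\dots\le x_n=m$ and a bijection $\pi:[n]\to[n]$ with $f_i(x_{\pi(i)-1},x_{\pi(i)})\ge f_i(x_{j-1},x_j)$ for all $i,j$, in each of these cases:
\begin{enumerate}
\item[(a)] $n$ is a prime power \textup{(\cite{AK21}; see \cite{SH18} for $n=3$ and \cite{MZ19} for primes)};
\item[(b)] $f_1=\dots=f_n$ \textup{(\cite[Theorem 1.1]{AK23})};
\item[(c)] the $f_i$ are all nonnegative or all nonpositive \textup{(\cite{Str80,Su99})}.
\end{enumerate}
\end{theorem}
Case (c) follows from its usual strict form by adding $\pm\eta(y-x)$ to each $f_i$ and letting $\eta\to0$.

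\section{$\IEFo$ Allocations for Non-Monotone Valuations}

\begin{theorem}\label{thm:main}
An instance $\langle[n],[m],\{v_i\}_{i=1}^n\rangle$ admits an $\IEFo$ allocation if it satisfies one of the following conditions.
\begin{enumerate}
\item[(G)] $v_i(S)<\mu_i$ for every agent $i$ and every $S$ with $|S|\le n-2$.
\item[(C)] $v_i(S)>v_i(S')$ for every agent $i$ and all $S,S'$ with $|S|\le n-2$ and $|S'|\ge\lfloor m/n\rfloor$.
\end{enumerate}
\end{theorem}

Condition (G) describes items that are desirable in bulk, and (C) items that are undesirable in bulk. Neither condition restricts how an agent ranks bundles of size near $m/n$ when $m/n$ is large compared with $n$.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(i)] If all marginal values lie in $[-\alpha,\alpha]$ and $\mu_i>(n-2)\alpha$ for all $i$, then there is an $\IEFo$ allocation, and its envy is at most $\alpha$.
\item[(ii)] If every $v_i$ is subadditive and $v_i([m])>n(n-2)\max_t v_i(\{t\})_+$, then there is an $\IEFo$ allocation.
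\end{enumerate}
\end{corollary}
\begin{proof}
A set of at most $n-2$ items has value at most $(n-2)\alpha$ in (i), and at most $(n-2)\max_tv_i(\{t\})_+<v_i([m])/n\le\mu_i$ in (ii). So (G) holds.
\end{proof}

\paragraph{Proof Structure.}
Section~\ref{sec:stars} constructs a continuous excess-demand map $\Phi$ on fractional partitions and shows that a zero of $\Phi$ at a star yields an $\IEFo$ allocation. That section makes no assumption on the valuations. Section~\ref{sec:kkm} proves a KKM-type theorem for stars and uses (G) or (C) to verify its boundary condition.

\section{Sufficiency of Stars}\label{sec:stars}

\subsection{Constructing Virtual Valuations}

We use the following elementary interpolation twice.

\begin{lemma}\label{lem:insert}
Let finitely many closed sets $V_\lambda$ cover a metric space. For each $\lambda$, let $U_\lambda\supseteq V_\lambda$ be open and let $S_\lambda\subseteq[m]$. There are continuous functions $F_1,\dots,F_n$ on the space, equal for agents with equal valuations, such that for all $i$ and $x$,
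\[
\max_{\lambda:\,x\in V_\lambda}v_i(S_\lambda)\;\le\;F_i(x)\;\le\;\max_{\lambda:\,x\in U_\lambda}v_i(S_\lambda).
\]
\end{lemma}
\begin{proof}
Choose continuous $\omega_\lambda$ with values in $[0,1]$, equal to $1$ on $V_\lambda$ and to $0$ outside $U_\lambda$. Let $K$ exceed every difference $v_i(S)-v_i(S')$, and put
$F_i(x)=\max_\lambda\big(v_i(S_\lambda)-K(1-\omega_\lambda(x))\big)$.
The lower bound is immediate. Since some $V_\lambda$ contains $x$, the choice of $K$ ensures that the maximum is attained at an index with $\omega_\lambda(x)>0$. This gives the upper bound.
\end{proof}

For $x\in[0,1]^m$ and $S\subseteq[m]$, define
\[
d(x,S)=\sum_{t\in S}\big(\tfrac12-x_t\big)_++\sum_{t\notin S}\big(x_t-\tfrac12\big)_+ .
\]
We call the summand for $t$ the \emph{penalty} of $t$. If $d(x,S)<\frac12$, then $S$ is a rounding of $x$. If $t$ has a positive penalty for $S$, then it has penalty zero for $S\triangle\{t\}$.

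The closed sets $V_S=\{x\mid d(x,S)\le\frac14\}$ cover $[0,1]^m$, and $V_S$ lies in the open set $U_S=\{x\mid d(x,S)<\frac14(1+\frac1m)\}$. Lemma~\ref{lem:insert} gives continuous \emph{virtual valuations} $F_i:[0,1]^m\to\R$ with two properties.
\begin{enumerate}
\item[(V1)] $v_i(S)\le F_i(x)$ whenever $d(x,S)\le\frac14$.
\item[(V2)] For all $i$ and $x$, there is a rounding $S$ of $x$ with $d(x,S)<\frac14(1+\frac1m)$ and $F_i(x)\le v_i(S)$.
\end{enumerate}
In particular, $F_i(0)=0$.

To handle items shared by more than two positions, we evaluate a fractional partition $X$ at its \emph{relative shares}
\[
Y_{j,t}=\frac{X_{j,t}}{X_{j,t}+\max_{k\ne j}X_{k,t}} .
\]
The vector $Y_j$ is continuous in $X$, satisfies $Y_j\ge X_j$, and has the same roundings as $X_j$. If no item is shared by more than two positions, then $Y=X$. Giving each item to a position that holds a largest fraction of it produces a partition $(B^*_1,\dots,B^*_n)$ with $d(Y_j,B^*_j)=0$ for all $j$. Hence $B^*_j$ is a rounding of $X_j$, and (V1) gives
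\begin{equation}\label{eq:plurality}
v_i(B^*_j)\le F_i(Y_j)\qquad\text{for all }i,j .
\end{equation}

Following Gale~\cite{Gal84}, we let each agent spread one unit of demand over her nearly best positions. Let $w_{ij}(X)$ be proportional to $\big(F_i(Y_j)-\max_kF_i(Y_k)+\varepsilon\big)_+$, with $\sum_jw_{ij}(X)=1$. The \emph{excess demand} $\Phi_j(X)=\sum_iw_{ij}(X)-1$ defines a continuous map $\Phi$ from the fractional partitions to $W$. Note that
\begin{equation}\label{eq:undemanded}
\Phi_j(X)=-1\quad\text{if}\quad F_i(Y_j)\le\max_kF_i(Y_k)-\varepsilon\ \text{ for every agent }i .
\end{equation}

\subsection{Rounding a Star}

\begin{definition}
A fractional partition is a \emph{star} if at most one position has more than one shared item.
\end{definition}

\begin{lemma}\label{lem:round}
Let $X$ be a star, and let $\pi$ be a bijection from agents to positions with $F_i(Y_{\pi(i)})>F_i(Y_j)-\varepsilon$ for all $i,j$. Then there is an $\IEFo$ allocation in which each agent $i$ receives a rounding of $X_{\pi(i)}$. In particular, an $\IEFo$ allocation exists if $\Phi$ vanishes at some star.
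\end{lemma}
\begin{proof}
Choose a position $h$, the hub, such that every other position has at most one shared item. Apply (V2) to $Y_h$ and the agent $\pi^{-1}(h)$ to obtain a set $S$. If $d(Y_h,S)=0$, put $B_h=S$. Otherwise put $B_h=S\triangle\{t\}$, where $t$ has the largest penalty. In both cases
\[
d(Y_h,B_h)\le\Big(1-\frac1m\Big)d(Y_h,S)\le\frac14 ,
\]
so $B_h$ is a rounding of $X_h$. Give each item $t\notin B_h$ to a position $j\neq h$ that maximizes $X_{j,t}$ among the positions other than $h$. Such an item has $X_{h,t}<1$, so $X_{j,t}>0$. This defines a partition in which every $B_j$ is a rounding of $X_j$.

We claim that $d(Y_j,B_j)\le\frac14$ for each $j\ne h$. At most one item $t$, the shared item of $X_j$, has a positive penalty. Suppose that it does.
\begin{itemize}
\item If $t\in B_j$, then $Y_{j,t}<\frac12$. By the choice of $j$, position $h$ holds the largest fraction of $t$ and $j$ holds the second largest. Thus $Y_{j,t}=1-Y_{h,t}$. Since $t\notin B_h$, the penalties of $t$ at $j$ and at $h$ are equal.
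\item If $t\notin B_j$, then $Y_{j,t}>\frac12$, so $j$ alone holds the largest fraction of $t$. Therefore $t\in B_h$, and $Y_{j,t}\le X_{j,t}/(X_{j,t}+X_{h,t})=1-Y_{h,t}$. The penalty of $t$ at $j$ is at most its penalty at $h$.
\end{itemize}
This proves the claim. By (V1), $v_i(B_j)\le F_i(Y_j)$ for every agent $i$ and every position $j$, including $h$.

Each agent $i$ has a set $S_i$ with $|S_i\triangle B_{\pi(i)}|\le1$ and $v_i(S_i)\ge F_i(Y_{\pi(i)})$. For the owner of the hub this is $S$. For any other agent it is the set from (V2), because two roundings of her fractional bundle differ in at most one item. Hence, for all $j$,
\begin{equation}\label{eq:chain}
v_i(S_i)\ge F_i(Y_{\pi(i)})>F_i(Y_j)-\varepsilon\ge v_i(B_j)-\varepsilon .
\end{equation}
By the definition of $\varepsilon$, we get $v_i(S_i)\ge v_i(B_j)$. So $A_i=B_{\pi(i)}$ defines an $\IEFo$ allocation.

Finally, if $\Phi(X)=0$, then $(w_{ij}(X))$ is doubly stochastic. The Birkhoff--von Neumann theorem gives a bijection $\pi$ with $w_{i\pi(i)}(X)>0$ for all $i$, and this $\pi$ satisfies the hypothesis.
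\end{proof}

\section{A KKM-Type Theorem for Stars}\label{sec:kkm}

\subsection{The Star Complex}

In this section position $n$ is the hub, and positions $1,\dots,n-1$ are \emph{leaves}. A \emph{cell} is a tuple $c=((A_1,t_1),\dots,(A_{n-1},t_{n-1}))$ of pairwise disjoint sets $A_j\subseteq[m]$ with marked items $t_j\in A_j$. We identify $c$ with the cube of fractional partitions
\[
X_j=\mathbf 1_{A_j-t_j}+y_j\mathbf 1_{\{t_j\}}\quad(j<n),\qquad X_n=\mathbf 1_{[m]}-\sum_{j<n}X_j,\qquad y\in[0,1]^{n-1},
\]
oriented by the coordinates $y_1,\dots,y_{n-1}$. Every point of a cell is a star. Each leaf moves along an edge of $[0,1]^m$. So the union $\calK$ of all cells is a subcomplex of the product of $n-1$ copies of the edge graph of $[0,1]^m$.

The \emph{boundary} $\partial\calK$ is the union of two kinds of facets of cells:
\begin{itemize}
\item the facets $y_j=0$ with $A_j=\{t_j\}$, on which leaf $j$ is empty;
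\item the facets $y_j=1$ with $A_1\cup\dots\cup A_{n-1}=[m]$, on which the support of the hub lies in $\{t_k\mid k\ne j\}$.
\end{itemize}
Thus, at every point of $\partial\calK$, some position has a support of at most $n-2$ items.

\begin{theorem}\label{thm:kkm}
Let $m>n(n-2)$, and let $\Psi:\calK\to W$ be continuous and nowhere zero. Then $\Psi$ is a positive multiple of $s$ at some point of $\partial\calK$, and a negative multiple of $s$ at some point of $\partial\calK$.
\end{theorem}
\begin{proof}
Give a cell $c$ with sizes $a_j=|A_j|$ the weight
\[
\gamma(c)=\frac{\big(m-\sum_ja_j\big)!\;\prod_j(a_j-1)!}{m!},
\]
and consider the rational $(n-1)$-chain $Z=\sum_c\gamma(c)\,c$.

\begin{claim}
The chain $\partial Z$ is supported on $\partial\calK$.
\end{claim}
\begin{proof}
A facet is described by a leaf $j$, the set $S$ that it holds, and the pairs $(A_k,t_k)$ of the other leaves. Let $r$ be the number of items outside $S\cup\bigcup_{k\ne j}A_k$, and let $\kappa=\prod_{k\ne j}(a_k-1)!/m!$. If the facet is not in $\partial\calK$, then $|S|\ge1$ and $r\ge1$.

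It is the facet $y_j=1$ of the $|S|$ cells with $(A_j,t_j)=(S,t)$ for $t\in S$, each of weight $r!\,(|S|-1)!\,\kappa$. It is the facet $y_j=0$ of the $r$ cells with $(A_j,t_j)=(S+t,t)$ for an outside item $t$, each of weight $(r-1)!\,|S|!\,\kappa$. Both groups have total weight $r!\,|S|!\,\kappa$, and they induce opposite orientations on the facet.
\end{proof}

The map $s$ has no zero on $\partial\calK$, since there some position has size at most $n-2<m/n$.

\begin{claim}
The class $s_*[\partial Z]$ is nonzero in the reduced homology group $\widetilde H_{n-2}(W\setminus\{0\};\mathbb Q)$.
\end{claim}
\begin{proof}
Use the sizes of the leaves as coordinates on $W$, so that the origin becomes $p=(m/n,\dots,m/n)\in\R^{n-1}$. Then $s$ maps a cell with sizes $a_j$ onto the unit cube $\prod_j[a_j-1,a_j]$, preserving orientation. There are exactly $1/\gamma(c)$ cells with the same sizes as $c$. So the image of $Z$ is the sum, with coefficient one, of all unit cubes with $a_j\ge1$ and $\sum_ja_j\le m$.

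Write $m=qn+\rho$ with $0\le\rho<n$. From $m>n(n-2)$ we get $q+\rho\ge n-1$. Every unit cube of the grid that contains $p$ has $1\le a_j\le q+1$, and hence $\sum_ja_j\le(n-1)(q+1)\le m$. So $p$ is interior to the union of the cubes in the image of $Z$, and the boundary of that image has winding number one around $p$.
\end{proof}

The cycle $\partial Z$ bounds $Z$, and $\Psi$ has no zero on $\calK$. Therefore $\Psi_*[\partial Z]=0$. If $\Psi$ were nowhere a negative multiple of $s$ on $\partial\calK$, then $(1-u)\Psi+us$, for $u\in[0,1]$, would be a homotopy of maps $\partial\calK\to W\setminus\{0\}$. This would give $s_*[\partial Z]=0$, a contradiction. Applying the same argument to $-\Psi$ proves the other assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Both conditions imply $m>n(n-2)$. Otherwise, under (G), there would be a partition into sets of at most $n-2$ items, all of value below $\mu_i$. Under (C), a set of $\lfloor m/n\rfloor\le n-2$ items would be strictly better than itself.

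By Lemma~\ref{lem:round}, it suffices to show that $\Phi$ has a zero on $\calK$. Let $X\in\partial\calK$, and let $j$ be a position whose support has at most $n-2$ items.

\medskip\noindent\emph{Case (G).}
For every agent $i$, (V2) gives a set $S$ with $|S|\le n-2$ and $F_i(Y_j)\le v_i(S)$. As $\mu_i$ is itself a value of $v_i$, condition (G) and inequality \eqref{eq:plurality} yield
\[
F_i(Y_j)\le\mu_i-\varepsilon\le\max_kv_i(B^*_k)-\varepsilon\le\max_kF_i(Y_k)-\varepsilon .
\]
By \eqref{eq:undemanded}, $\Phi_j(X)=-1$. Also $s_j(X)<0$. So $\Phi$ is nowhere a negative multiple of $s$ on $\partial\calK$, and Theorem~\ref{thm:kkm} gives a zero.

\medskip\noindent\emph{Case (C).}
We first find a position $k$ with $s_k(X)>0$ and at least $\lfloor m/n\rfloor$ whole items. Any leaf of size greater than $m/n$ has this property, because it has at most one shared item. Suppose that there is no such leaf. Then the hub has size at least $m/n>n-2$, so $X$ lies on a facet with an empty leaf. The hub therefore has size at least $2m/n$ and at most $n-2$ shared items. It has more than $m/n$ whole items, and we take $k=n$.

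For every agent $i$, (V2) gives a set $S'$ with $|S'|\ge\lfloor m/n\rfloor$ and $F_i(Y_k)\le v_i(S')$. Since $|B^*_j|\le n-2$, condition (C) and inequality \eqref{eq:plurality} yield
\[
F_i(Y_k)\le v_i(B^*_j)-\varepsilon\le F_i(Y_j)-\varepsilon .
\]
Thus $\Phi_k(X)=-1$ while $s_k(X)>0$. So $\Phi$ is nowhere a positive multiple of $s$ on $\partial\calK$, and Theorem~\ref{thm:kkm} again gives a zero.
\end{proof}

\section{$\IEFo$ Allocations for Three and Four Agents}

This section makes no assumption on the sizes or the number of the items.

\begin{theorem}\label{thm:three}
Every instance with three agents and arbitrary valuations admits a connected $\IEFo$ allocation.
\end{theorem}
\begin{proof}
A segment $[x,y]$ defines a vector in $[0,1]^m$, which records its overlap with each item. Let $f_i(x,y)$ be the value of $F_i$ at this vector. Theorem~\ref{thm:cake}(a) gives a fractional partition $X$ into three segments and a bijection $\pi$ with $F_i(X_{\pi(i)})\ge F_i(X_j)$ for all $i,j$.

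Suppose that no item is shared by all three positions. Then $Y=X$, and $X$ is a star because the first and last segments each have at most one shared item. So Lemma~\ref{lem:round} applies.

Otherwise both cuts lie inside one item $t$, which is the only shared item. Give $t$ to a position with a largest fraction of it, and leave the whole items in place. That fraction is at least $\frac13$ and the other two are at most $\frac12$. So the resulting partition has $d(X_j,B_j)\le\frac16$ for all $j$. Every rounding of $X_j$ differs from $B_j$ in at most one item. Hence (V1) and (V2) give \eqref{eq:chain} with $X$ in place of $Y$, and the allocation is $\IEFo$.

In both cases every bundle is a rounding of a segment, and is therefore an interval.
\end{proof}

A division of a path into four segments need not be a star. We show that the contributions of such divisions to the degree cancel when they are summed over all orders of the items.

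\begin{theorem}\label{thm:four}
Every instance with four agents whose valuations are all nonnegative, or all nonpositive, admits an $\IEFo$ allocation.
\end{theorem}
\begin{proof}
We may assume that all nonempty sets have strictly positive values, or all have strictly negative values. To arrange this, shift the values of the nonempty sets by $\pm\varepsilon/2$. An $\IEFo$ allocation of the shifted instance is $\IEFo$ in the original one. From now on $\varepsilon$ and $\Phi$ refer to the shifted instance. In the negative case we may also assume $m\ge5$, since otherwise any allocation with at most one item per agent is $\IEFo$.

Suppose that no $\IEFo$ allocation exists. By Lemma~\ref{lem:round}, $\Phi$ vanishes at no star.

\medskip\noindent\emph{The degree for one order.}
For an order $\sigma$ of the items, let $\Sigma_\sigma$ be the set of fractional partitions into four consecutive segments along $\sigma$. The map $s$ is a homeomorphism from $\Sigma_\sigma$ onto a tetrahedron in $W$ with the origin in its interior. We orient $\Sigma_\sigma$ through $s$. At each boundary point $X$ of $\Sigma_\sigma$, some position $j$ is empty, and $F_i(Y_j)=0$ for all $i$.

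In the positive case, \eqref{eq:plurality} g/ives $\max_kF_i(Y_k)\ge\varepsilon$. So $\Phi_j(X)=-1$ and $s_j(X)<0$, and the linear homotopy from $\Phi$ to $s$ avoids zero on the boundary.

In the negative case, a longest segment $k$ has length at least $\frac53$ and $s_k(X)>0$. It either contains a whole item or consists of two fractions with sum at least $\frac53$. Thus $d(Y_k,\emptyset)\ge\frac12$, and (V2) gives $F_i(Y_k)\le-\varepsilon$ for all $i$. So $\Phi_k(X)=-1$, and the linear homotopy from $\Phi$ to $-s$ avoids zero on the boundary.

Hence the winding number of $\Phi$ on $\partial\Sigma_\sigma$ is $\pm1$, with the same sign for all $\sigma$.

\medskip\noindent\emph{Degrees of faces.}
The fractional partitions form a product of $m$ tetrahedra, one for each item. A face assigns to each item a nonempty set of positions that may hold it. Since $W$ has dimension three, an arbitrarily small perturbation makes $\Phi$ nonzero on all faces of dimension at most two. By compactness, such a perturbation preserves the winding numbers above and creates no zero at a star. For an oriented three-dimensional face $c$, let $\deg(c)$ be the winding number of the perturbed map on $\partial c$, and extend $\deg$ linearly to chains. It vanishes on the boundary of every four-dimensional face, because $\partial\partial=0$.

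A \emph{word} is a sequence $J_1\cdots J_m$ of nonempty subsets of $[4]$, called letters. We write, for instance, $123$ for $\{1,2,3\}$. A bijection from the places of the word to the items determines a face. Orient it as the product, in the order of the word, of the simplices $J_k$ with increasing vertices. For a word of dimension $\sum_k(|J_k|-1)=3$, let $D(J_1\cdots J_m)$ be the sum of $\deg$ over all $m!$ bijections. The following rules hold.
\begin{enumerate}
\item[(D1)] Exchanging adjacent letters $J,J'$ multiplies $D$ by $(-1)^{(|J|-1)(|J'|-1)}$. In particular, $D=0$ if a two-element letter is repeated.
\item[(D2)] $D=0$ if at most one position belongs to more than one non-singleton letter, since the corresponding faces consist of stars.
\item[(D3)] $D$ vanishes on the boundary of every word of dimension four.
\end{enumerate}
Consider the following three boundaries, each padded by an arbitrary sequence of singleton letters:
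\begin{align*}
\partial(123\cdot234)&=(23-13+12)\cdot234+123\cdot(34-24+23),\\
\partial(1234\cdot23)&=(234-134+124-123)\cdot23-1234\cdot(3-2),\\
\partial(123\cdot23\cdot34)&=(23-13+12)\cdot23\cdot34+123\cdot(3-2)\cdot34-123\cdot23\cdot(4-3).
\end{align*}
Apply (D3), and discard the terms that vanish by (D2). For every padding, the first two identities give
\[
D(234\cdot23)+D(123\cdot23)=0\qquad\text{and}\qquad D(234\cdot23)-D(123\cdot23)=0 .
\]
Thus $D(123\cdot23)=0$ for every padding. In the third identity, the term $23\cdot23\cdot34$ vanishes by (D1). The terms $13\cdot23\cdot34$ and $123\cdot(3-2)\cdot34$ vanish by (D2), and the last two terms vanish by what was just shown. Therefore $D(12\cdot23\cdot34)=0$ for every padding.

\medskip\noindent\emph{Summing over all orders.}
Each $\Sigma_\sigma$ is a union of three-dimensional faces, one for each choice of the items that contain the three cuts. Read along $\sigma$, the words and orientations of these faces do not depend on $\sigma$. Their non-singleton letters are $12\cdot23\cdot34$, $123\cdot34$, $12\cdot234$, or $1234$. We have shown that $D=0$ for the first type, and (D2) covers the other three. Hence $\sum_\sigma\deg(\Sigma_\sigma)=0$. But this sum equals $\pm m!$, a contradiction.
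\end{proof}

\section{Connected Allocations under Agreeing Signs}

The valuations \emph{agree in sign} if, for each $S$ and $t\notin S$, the $n$ numbers $v_i(S+t)-v_i(S)$ are all nonnegative or all nonpositive. This holds for monotone goods, for monotone chores, and for identical valuations.

\begin{theorem}\label{thm:signs}
Suppose that the valuations agree in sign, and that one of the following holds: \textup{(a)} $n$ is a prime power; \textup{(b)} the valuations are identical; \textup{(c)} they are all nonnegative or all nonpositive. Then there is a connected $\IEFo$ allocation, and there is a connected $\XEFo$ allocation. In both, the modified bundles can be taken to be intervals.
\end{theorem}

For monotone goods, adding an item to an envied bundle never helps, so the $\XEFo$ statement is the connected $\EFo$ theorem of~\cite{Iga23}. For monotone chores, the $\IEFo$ statement likewise gives the theorem of~\cite{SL26}. Theorem~\ref{thm:signs} follows from the next lemma.

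\begin{lemma}\label{lem:path}
Suppose that the valuations agree in sign. There are continuous $f_i:\Omega\to[\min v_i,\max v_i]$ with $f_i(x,x)=0$, equal for agents with equal valuations, that have the following property. For all cuts $0=x_0\le\dots\le x_n=m$, there is a connected partition $(B_1,\dots,B_n)$ such that, for all $i,j$, some interval $B_{ij}$ with $|B_{ij}\triangle B_j|\le1$ satisfies
\[
v_i(B_j)\le f_i(x_{j-1},x_j)\le v_i(B_{ij}).
\]
\end{lemma}
\begin{proof}
The integer grid cuts $\Omega$ into \emph{tiles}: unit squares, and triangles along the line $x=y$. A grid point $(a,b)\in\Omega$ represents the interval $\{a+1,\dots,b\}$.

We choose a diagonal in each tile. In a triangle, it is the side on $x=y$. In a square, direct each side so that every agent weakly prefers its head to its tail; this is possible because the signs agree. Two adjacent corners cannot both be sinks of the square. So one of the two diagonals has no sink at either end, and we choose it.

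Let $\delta=\frac1{4(n+2)}$. A point $(x,y)\in\Omega$ \emph{admits} a grid point $(a,b)\in\Omega$ if
\begin{enumerate}
\item[(A1)] $|x-a|+|y-b|\le1-\delta$, or
\item[(A2)] $|x-a|\le\frac34$, $|y-b|\le\frac34$, and $(a,b)$ is an end of the chosen diagonal of a tile containing $(x,y)$.
\end{enumerate}
The set $V_{a,b}$ of points that admit $(a,b)$ is compact. Points on $x=y$ admit only grid points on $x=y$.

\begin{claim}\label{cl:compat}
If one point admits grid points representing $S$ and $S'$, then there is an interval $S''$ with $|S''\triangle S|\le1$ and $v_i(S'')\ge v_i(S')$ for all $i$.
\end{claim}
\begin{proof}
If $|S\triangle S'|\le1$, take $S''=S'$. Otherwise, since admitted grid points are at distance less than one in each coordinate, the two are opposite corners of a square that contains the point in its interior. Their $\ell_1$-distances from the point sum to $2$, so at least one is admitted by (A2). They are therefore the ends of the chosen diagonal. As $S'$ is not a sink, a side leads from $S'$ to a corner $S''$, and that corner is adjacent to $S$.
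\end{proof}

\begin{claim}\label{cl:roundcuts}
For $1\le k\le n$ and $0\le x_0\le\dots\le x_k\le m$, there are integers $a_0\le\dots\le a_k$ such that $(x_{j-1},x_j)$ admits $(a_{j-1},a_j)$ for all $j\in[k]$.
\end{claim}
\begin{proof}
Let $u_j$ be the distance from $x_j$ to the nearest midpoint of an item. One of the $n+2$ intervals $(\ell\delta,(\ell+1)\delta]$, $0\le\ell\le n+1$, contains no $u_j$. Write it as $(\rho,\rho+\delta]$, so that $\rho<\frac14$. Call $x_j$ \emph{free} if $u_j\le\rho$.

Round each non-free point to the nearest integer. It moves by less than $\frac12-\rho-\delta$. Round the free points from left to right, each to an endpoint of its item, so that it moves by at most $\frac12+\rho$. If both $x_{j-1}$ and $x_j$ are free, choose $a_j$ so that $(a_{j-1},a_j)$ is an end of the chosen diagonal of their tile. This is possible because the two ends have different first coordinates. Otherwise choose either endpoint.

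A pair of free points satisfies (A2). Any other pair moves by less than $1-\delta$ in total. This forces $a_{j-1}\le a_j$ and gives (A1).
\end{proof}

Claim~\ref{cl:roundcuts} with $k=1$ shows that the sets $V_{a,b}$ cover $\Omega$. By compactness, they have open neighborhoods $U_{a,b}$ with two properties. First, if some of the $U_{a,b}$ have a common point, then so do the corresponding $V_{a,b}$. Second, $U_{a,b}$ misses the line $x=y$ when $a<b$. Let $f_i$ be the functions given by Lemma~\ref{lem:insert}. They take values in $[\min v_i,\max v_i]$, and they vanish on $x=y$ by the second property.

Given the cuts, apply Claim~\ref{cl:roundcuts} and put $B_j=\{a_{j-1}+1,\dots,a_j\}$. We have $a_0=0$ and $a_n=m$, so this is a partition. The lower bound of Lemma~\ref{lem:insert} gives $v_i(B_j)\le f_i(x_{j-1},x_j)$. Its upper bound and the first property give $f_i(x_{j-1},x_j)\le v_i(S')$ for an interval $S'$ that is admitted at some point together with $B_j$. Claim~\ref{cl:compat} now provides $B_{ij}$.
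\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
The functions of Lemma~\ref{lem:path} satisfy the corresponding case of Theorem~\ref{thm:cake}. For the resulting cuts and bijection $\pi$,
\[
v_i(B_{i\pi(i)})\ge f_i(x_{\pi(i)-1},x_{\pi(i)})\ge f_i(x_{j-1},x_j)\ge v_i(B_j)\qquad\text{for all }i,j .
\]
So $A_i=B_{\pi(i)}$ is $\IEFo$.

For $\XEFo$, apply Lemma~\ref{lem:path} to the valuations $-v_i$, which also agree in sign, and negate the resulting functions. The new functions satisfy the same case of Theorem~\ref{thm:cake}, and now $v_i(B_{ij})\le f_i(x_{j-1},x_j)\le v_i(B_j)$. For the cuts and bijection of that theorem, we get $v_i(B_{\pi(i)})\ge v_i(B_{ij})$ for all $i,j$.
\end{proof}

\begin{corollary}
Let $v$ be any set function on $[m]$ with marginal values in $[-\alpha,\alpha]$. For every $n$, there is a partition of $[m]$ into $n$ possibly empty intervals whose values differ by at most $\alpha$.
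\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:signs}(b) to $v-v(\emptyset)$.
\end{proof}

\section{Epistemic $\IEFo$ for All Valuations}

Call a set $S$ \emph{acceptable} to agent $i$ if it is a bundle of some partition $(B_1,\dots,B_n)$ with $v_i(S\triangle T)\ge\max_jv_i(B_j)$ for some $T$ with $|T|\le1$. An allocation is \emph{epistemically $\IEFo$} if every agent receives a bundle that is acceptable to her.

\begin{theorem}\label{thm:epistemic}
Every instance, with any number of agents and arbitrary valuations, admits an epistemically $\IEFo$ allocation. In it, each agent $i$ has a set $T$ with $|T|\le1$ and $v_i(A_i\triangle T)\ge\mu_i$. If $v_i$ is subadditive, this value is at least $v_i([m])/n$.
\end{theorem}
\begin{proof}
We assign acceptable bundles in rounds, maintaining that no assigned bundle is acceptable to a remaining agent. Suppose that $k\ge1$ agents remain, and let $i$ be one of them. By Theorem~\ref{thm:signs}(b), the remaining items can be split into a family $\calP$ of $k$ bundles that is $\IEFo$ for $k$ copies of $v_i$. (This is trivial if $k=1$ or no item remains.)

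Together with the assigned bundles, $\calP$ forms a partition of $[m]$ into $n$ bundles. A best bundle for $i$ in this partition is acceptable to her, so it belongs to $\calP$. Consequently, every bundle of $\calP$ is acceptable to $i$.

For $\calQ\subseteq\calP$, let $N(\calQ)$ be the set of remaining agents who accept some bundle of $\calQ$. Choose a minimal nonempty $\calQ$ with $|N(\calQ)|\le|\calQ|$; one exists because $\calP$ satisfies this inequality. Every nonempty proper subfamily $\calQ'$ has $|N(\calQ')|>|\calQ'|$, and $i\in N(\calQ)$. It follows that $|N(\calQ)|=|\calQ|$, and Hall's theorem matches $\calQ$ perfectly with $N(\calQ)$. Assign these bundles. No remaining agent accepts any of them, so the invariant is preserved.

Each round removes at least one agent. In the last round $\calQ=\calP$, so the allocation is complete. The bounds follow from the definition of $\mu_i$.
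\end{proof}

\section{Conclusion and Future Work}

Introspective envy-freeness, which was designed for efficient division under additive valuations, is also attainable for general non-monotone valuations. We proved this for any number of agents when the items are small, and without that condition for three agents, for four agents with nonnegative or nonpositive valuations, and in three cases of agreeing signs. Its epistemic form is attainable in every instance.

We do not know whether $\IEFo$ allocations exist in every instance. The first cases left open are four agents with values of both signs, and five agents with nonnegative valuations and large items. It would also be useful to know whether the hypotheses of Theorem~\ref{thm:main} suffice for $\EFo$, and whether its allocation can be found efficiently.

\appendix
\section{$\XEFo$ Allocations for Non-Monotone Valuations}\label{app:xef}

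Once arbitrary valuations are allowed, extrospective guarantees can be derived from introspective ones. Define $v_i^-(S)=\min_{|T|\le1}v_i(S\triangle T)$. Adding a constant to a valuation affects neither fairness notion, nor conditions (G) and (C), so we need not normalize $v_i^-$.

\begin{lemma}\label{lem:dual}
An allocation that is $\IEFo$ for $v_1^-,\dots,v_n^-$ is $\XEFo$ for $v_1,\dots,v_n$.
\end{lemma}
\begin{proof}
Let $|T|\le1$ and $v_i^-(A_i\triangle T)\ge v_i^-(A_j)$ for all $j$. Since $A_i=(A_i\triangle T)\triangle T$, we have $v_i(A_i)\ge v_i^-(A_i\triangle T)\ge v_i^-(A_j)$. This is the $\XEFo$ condition.
\end{proof}

\begin{theorem}
An $\XEFo$ allocation exists in each of the following cases.
\begin{enumerate}
\item[(i)] All marginal values lie in $[-\alpha,\alpha]$, and $\mu_i>(n-1)\alpha$ for all $i$.
\item[(ii)] There are three agents, with arbitrary valuations. The allocation can be taken to be connected.
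\item[(iii)] There are four agents, with nonnegative valuations.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:dual}, it suffices to find an $\IEFo$ allocation for the valuations $v_i^-$. In (i), we have $v_i-\alpha\le v_i^-\le v_i$. So the minimax share of $v_i^-$ exceeds $(n-2)\alpha$, while $v_i^-(S)\le(n-2)\alpha$ for $|S|\le n-2$. Thus (G) holds and Theorem~\ref{thm:main} applies. Case (ii) follows from Theorem~\ref{thm:three}. In (iii), each $v_i^-$ is nonnegative with $v_i^-(\emptyset)=0$, so Theorem~\ref{thm:four} applies.
\end{proof}

\end{document}
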